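# Sharp local bounds for continuation methods under a convex centered majorant condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the local convergence in Banach spaces of the continuation method that joins the Chebyshev and super-Halley methods, and more generally of every finite affine combination of Chebyshev–Halley methods. Only a centered majorant condition on the second derivative is assumed. When the second derivative of the majorant is convex, we determine the exact worst-case error of one step and the largest ball about the zero that the method maps into itself for all admissible operators. This ball is strictly larger than that of Nisha, Parida and Kumari, and the hypotheses are weaker. For their method, the largest radius over all real parameters is attained at 0, 1/2 or 1. Smale-type and Kantorovich-type cases and numerical examples are included.

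## 1. Introduction

Let $\mathbb W_1,\mathbb W_2$ be Banach spaces, let $\mathbb D\subset\mathbb W_1$ be open, and let $F:\mathbb D\to\mathbb W_2$ be twice continuously Fréchet differentiable. We wish to compute a solution $\tau$ of $F(w)=0$ at which $F'(\tau)$ is invertible. A local convergence theorem turns information about $F$ near $\tau$ into a ball of safe starting points. For Newton's method under majorant conditions, the best such ball is known [7, 15].

The classical third order methods belong to the Chebyshev–Halley family [8]. With $\mathcal L_F(w)=F'(w)^{-1}F''(w)F'(w)^{-1}F(w)$, its members are
$$A_\lambda(w)=w-\Big[I+\tfrac12\mathcal L_F(w)\big(I-\lambda\mathcal L_F(w)\big)^{-1}\Big]F'(w)^{-1}F(w).$$
The values $\lambda=0,\frac12,1$ give the Chebyshev, Halley and super-Halley methods. Following the homotopy idea of [6], one obtains the continuation method
$$w_{n+1}=(1-\alpha)A_0(w_n)+\alpha A_1(w_n).\tag{1}$$
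Its semilocal convergence is studied in [13], and a continuation between $A_{1/2}$ and $A_1$ is studied in [14]. We treat all these methods together as
$$w_{n+1}=\mathcal A(w_n),\qquad \mathcal A=\sum_j\alpha_jA_{\lambda_j},\qquad\sum_j\alpha_j=1.\tag{2}$$
The sum is finite, the $\lambda_j$ are distinct real numbers, and the $\alpha_j$ are real and nonzero. A step is *defined* if $F'(w)$ and all $I-\lambda_j\mathcal L_F(w)$ are invertible.

Nisha, Parida and Kumari [12] proved a local theorem for (1) with $0\le\alpha\le1$. They assume a two-point condition
$$\|F'(\tau)^{-1}[F''(v)-F''(w)]\|\le f''(\|v-w\|+\|w-\tau\|)-f''(\|w-\tau\|)\tag{3}$$
and a centered condition
$$\|F'(\tau)^{-1}[F''(w)-F''(\tau)]\|\le f_*''(\|w-\tau\|)-f_*''(0),\qquad\|F'(\tau)^{-1}F''(\tau)\|\le f_*''(0),\tag{4}$$
with $f_*''$ convex and increasing. They give a radius $\wp_*$, depending only on $f_*$ and $\alpha$, such that the iterates stay in $B(\tau,\wp_*)$ and $\|w_{n+1}-\tau\|\le\|w_n-\tau\|^3/\wp_*^2$. Related theorems for $A_0$, $A_{1/2}$ and $A_1$ appear in [10], [3] and [11].

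The closest sharp result is due to Huang and Ma [9]. Under a generalized Lipschitz condition on $F''$, they found the optimal ball of $A_\lambda$ for $\lambda\le0$ and gave estimates for $\lambda>0$. Argyros and George [1, 2] refined these estimates with more flexible Lipschitz-type hypotheses. A centered Lipschitz condition on $F''$ was used for Halley's method by Argyros and Ren [4]. We know of no sharp local result for (1) with $0<\alpha<1$.

We discard (3) and prove the following.

* Under a condition implied by (4), every method (2) converges in an explicit ball $B(\tau,r)$. Under (4) with $f_*''$ convex, $\|w_{n+1}-\tau\|\le\|w_n-\tau\|^3/r^2$ (Theorem 3.3).
* For convex $f_*''$, our one-step error bound is exact, and no larger ball is mapped into itself for all admissible $F$ (Theorem 3.4).
* In the setting of [12], $r>\wp_*$ always holds (Corollary 3.6).
* The radius of (1) is largest at one of $\alpha=0,\frac12,1$ (Corollary 3.7).

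The main tool is an expansion of the error in which all like terms have been collected. In a suitable $\ell^1$ space its terms occupy different coordinates, so the triangle inequality loses nothing. Assigning one coordinate to each formal expression is an idea familiar from Butcher's theory of elementary differentials [5].

Section 2 introduces the scalar functions, Section 3 contains the main results and two special cases, Section 4 gives a remark and examples, and Section 5 concludes. We write $B(w,s)$ for the open ball with center $w$ and radius $s$.

## 2. Preliminaries

Fix $0<\wp<\infty$, $\beta\ge0$ and a continuous nondecreasing function $\omega:[0,\wp)\to[0,\infty)$. Assume $B(\tau,\wp)\subset\mathbb D$. Our only further hypothesis on $F$ is the following.

**(C)** There is a symmetric bilinear operator $Q$ with $\|Q\|\le\beta$ such that
$$\|F'(\tau)^{-1}F''(w)+Q\|\le\omega(\|w-\tau\|),\qquad w\in B(\tau,\wp).$$

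The associated majorant is
$$f_*(t)=-t+\tfrac12\beta t^2+h(t),\qquad h(t)=\int_0^t(t-\zeta)\,\omega(\zeta)\,d\zeta .$$
If $\omega(0)=0$, then (C) is exactly (4). If $\beta=0$, it is the pointwise bound $\|F'(\tau)^{-1}F''(w)\|\le f_*''(\|w-\tau\|)$.

Let $\wp_0=\sup\{t\in(0,\wp):f_*'(t)<0\}$. On $(0,\wp_0)$ define the following functions of $t$:
$$a=\frac{\beta t}{1-h'(t)}<1,\qquad c=\frac{t\,\omega(t)}{1-h'(t)},\qquad p=\frac{\beta+\omega(t)}{1-h'(t)},\qquad\mu_0=\frac{th'(t)-h(t)}{1-h'(t)},$$
$$\mu_q=a^q\Big(\frac t2+\mu_0\Big),\qquad\eta_0=c\Big(\frac t2+\mu_0\Big),\qquad\eta_q=c\mu_q\qquad(q\ge1),$$
$$\mu=\sum_{q\ge0}\mu_q,\qquad b=c+p\mu .$$

The method enters through the averages $\langle\phi\rangle=\sum_j\alpha_j\phi(\lambda_j)$. Write $\nu=1-\lambda$ and $[q]=1+\nu+\dots+\nu^{q-1}$, with $[0]=0$ and $0^0=1$. Put
$$C_q=\langle[q]-1\rangle,\qquad C_{ilq}=\langle\nu^{i+q}\lambda^l\rangle,\qquad C_{ilqq'}=\langle\nu^i\lambda^l(\nu^q+\nu^{q'}-1)\rangle .$$
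With all indices running over the nonnegative integers, define
$$\Phi(t)=\sum_q|C_q|\mu_q+\sum_{i,l}\binom{i+l}{i}a^ib^l\Big[\sum_q|C_{ilq}|\eta_q+\frac p2\sum_{q,q'}|C_{ilqq'}|\mu_q\mu_{q'}\Big],\tag{5}$$
and set $\Phi(0)=0$. Finally, let
$$\rho=\sup\{t\in(0,\wp_0):|1-\lambda_j|a+|\lambda_j|b<1\text{ for all }j\},\qquad r=\sup\{t\in(0,\rho):\Phi(t)<t\}.$$

**Lemma 2.1.** *Let $0\le\sigma\le1$ be such that $\omega(t)/t^\sigma$ is nondecreasing; $\sigma=0$ is always allowed. Then $\Phi$ is finite on $(0,\rho)$, $0<r\le\rho$, and*
$$\Phi(t)\le\frac{t^{2+\sigma}}{r^{1+\sigma}}\quad(0<t<r),\qquad\Phi(t)\ge\frac{t^2}r\quad(r<t<\rho).$$

*Proof.* Since $th'-h=t^2\int_0^1\vartheta\,\omega(\vartheta t)\,d\vartheta$, the functions
$$p,\quad a/t,\quad b/t,\quad c/t^{1+\sigma},\quad\mu_0/t^{2+\sigma},\quad\mu_1/t^2,\quad\mu_q/t^3\ \ (q\ge2)$$
are nondecreasing. Hence $\rho>0$, and the inequalities defining $\rho$ hold throughout $(0,\rho)$. Together with $a<1$, they give the convergence of (5) by comparison with geometric series.

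Since $C_1=0$, every term of (5) divided by $t^{2+\sigma}$ is nondecreasing. So $\Phi(t)/t^{2+\sigma}$ is nondecreasing, and in particular $r>0$. For the first inequality, compare $t$ with points $t'$ tending to $r$ at which $\Phi(t')<t'$. For the second, take $\sigma=0$ and compare with $t'\downarrow r$, where $\Phi(t')\ge t'$. ∎

For method (1) we write $\Phi_\alpha$ and $r_\alpha$. In this case the series can be summed.

**Lemma 2.2.** *Put $\bar\mu=\mu-\mu_0=\frac a{1-a}(\frac t2+\mu_0)$ and*
$$X=\eta_0+\tfrac p2\mu_0^2,\qquad Y=\tfrac p2\bar\mu^2,\qquad V=p\mu_0\bar\mu+\frac{c\bar\mu+a(\bar\mu+\eta_0+\frac p2\mu^2)}{1-a}.$$
*For every real $\alpha$ and $0<t<\rho$,*
$$\Phi_\alpha=\mu_0+X+|1-2\alpha|\,Y+|1-\alpha|\,V+|\alpha|\frac{b}{1-b}(X+Y).\tag{6}$$
*For $\alpha\ne0$, $\rho$ is determined by $b<1$. For $\alpha=0$, $\rho=\wp_0$ and the last term is omitted.*

*Proof.* Here $C_0=-1$ and $C_q=(1-\alpha)(q-1)$ for $q\ge1$. Also
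$$C_{ilq}=(1-\alpha)\mathbf 1_{l=0}+\alpha\mathbf 1_{i=q=0},\qquad C_{ilqq'}=(1-\alpha)\mathbf 1_{l=0}+\alpha\mathbf 1_{i=0}(\mathbf 1_{q=0}+\mathbf 1_{q'=0}-1).$$
The three sums in (5) are therefore
$$\mu_0+|1-\alpha|\frac{a\bar\mu}{1-a},\qquad\eta_0+|1-\alpha|\frac{a\eta_0+c\bar\mu}{1-a}+|\alpha|\frac{b\eta_0}{1-b},$$
$$\frac p2\Big[\mu_0^2+2|1-\alpha|\mu_0\bar\mu+|1-2\alpha|\bar\mu^2+|1-\alpha|\frac{a\mu^2}{1-a}+|\alpha|\frac{b(\mu_0^2+\bar\mu^2)}{1-b}\Big].$$
Adding them gives (6). ∎

## 3. Local convergence results for continuation methods

Replacing $F$ by $F'(\tau)^{-1}F(\tau+\cdot)$ only translates the iterates. We may therefore take $\tau=0$ and write (C) as
$$F(x)=x-\tfrac12Q(x,x)-G(x),\qquad G(0)=0,\quad G'(0)=0,\quad\|G''(x)\|\le\omega(\|x\|).\tag{7}$$
Let $\|w\|=t\in(0,\wp_0)$. Integration along $[0,w]$ gives $\|G'(w)\|\le h'(t)<1$ and
$$\|G'(w)w-G(w)\|=\Big\|\int_0^1\vartheta\,G''(\vartheta w)(w,w)\,d\vartheta\Big\|\le th'(t)-h(t).$$
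With $M=(I-G'(w))^{-1}$, define
$$T=MQ(w,\cdot),\qquad R=MG''(w),\qquad P=MQ+R,\qquad m_0=M[G'(w)w-G(w)],$$
$$m_q=T^q(\tfrac12w+m_0),\qquad g_0=R(w,\tfrac12w+m_0),\qquad g_q=R(w,m_q)\qquad(q\ge1),$$
$$m=\sum_{q\ge0}m_q,\qquad S=R(w,\cdot)+P(m,\cdot).$$
Since $\|M\|\le1/(1-h'(t))$, we have
$$\|T\|\le a,\quad\|P\|\le p,\quad\|m_q\|\le\mu_q,\quad\|g_q\|\le\eta_q,\quad\|S\|\le b.\tag{8}$$
Let $W_{il}$ be the sum of the $\binom{i+l}i$ ordered products of $i$ factors $T$ and $l$ factors $S$, with $W_{00}=I$.

**Lemma 3.1.** *For $0<t<\wp_0$, the operator $F'(w)$ is invertible and*
$$(I-T)\big(I-\lambda\mathcal L_F(w)\big)=Z_\lambda:=I-\nu T+\lambda S.\tag{9}$$
*If $t<\rho$, then $\mathcal A(w)$ is defined and*
$$\mathcal A(w)=\sum_qC_qm_q+\sum_{i,l}(-1)^lW_{il}\Big[\sum_qC_{ilq}\,g_q+\frac12\sum_{q,q'}C_{ilqq'}P(m_q,m_{q'})\Big].\tag{10}$$
*In particular, $\|\mathcal A(w)\|\le\Phi(t)$.*

*Proof.* From (7),
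$$MF'(w)=I-T,\qquad MF''(w)=-P,\qquad M[F(w)-F'(w)w]=\tfrac12Tw+m_0 .$$
So $F'(w)$ is invertible, and
$$u:=F'(w)^{-1}F(w)=w+(I-T)^{-1}(\tfrac12Tw+m_0)=w+m .$$
Since $P(u,\cdot)=T+S$, we get $\mathcal L_F(w)=-(I-T)^{-1}(T+S)$. This proves (9).

Now let $t<\rho$, and let $\lambda$ be one of the $\lambda_j$. By (8), $Z_\lambda$ is invertible, $Z_\lambda^{-1}=\sum_{i,l}\nu^i(-\lambda)^lW_{il}$, and all series below converge absolutely. By (9),
$$A_\lambda(w)=-m+\tfrac12Z_\lambda^{-1}P(u,u).\tag{11}$$
Because $T(\frac12w+m)=m-m_0$,
$$\tfrac12P(u,u)=m-m_0+R(w,\tfrac12w+m)+\tfrac12P(m,m).$$

Put $y=\sum_q[q]m_q$ and $n=\sum_q\nu^qm_q$. For $q\ge1$ we have $Tm_q=m_{q+1}$ and $[q]-\nu[q-1]=1$, so $(I-\nu T)y=m-m_0$. The identity $\lambda[q]=1-\nu^q$ gives $\lambda y=m-n$. Hence $Z_\lambda y=m-m_0+S(m-n)$, and
$$\begin{aligned}\tfrac12P(u,u)-Z_\lambda y&=R(w,\tfrac12w+n)+P(m,n)-\tfrac12P(m,m)\\&=\sum_q\nu^qg_q+\frac12\sum_{q,q'}(\nu^q+\nu^{q'}-1)P(m_q,m_{q'}).\end{aligned}$$
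Insert this into (11), expand $Z_\lambda^{-1}$, and average over the $\lambda_j$. This gives (10). The norm bound follows from (8). ∎

The next lemma shows that the data used by one step can be prescribed at almost their maximal size. Give $\mathbb R^d$ the $\ell^1$ norm, and label its standard basis by $e_*$ and $e_\iota$ $(\iota\in\mathcal I)$, where $0\in\mathcal I$. The norm of a bilinear operator on this space is the largest norm of its values on pairs of basis vectors.

**Lemma 3.2.** *Let $\omega$ be convex, $0<t<\wp_0$, $0<\theta<1$ and $w=te_*$. Let $\Gamma$ be a symmetric bilinear operator on $\mathbb R^d$ with $\|\Gamma\|\le1$. Then there is a map $G$ as in (7), with $G''$ locally Lipschitz, such that*
$$G'(w)e_\iota=\theta h'(t)e_\iota\ \ (\iota\in\mathcal I),\qquad G'(w)w-G(w)=\theta\big(th'(t)-h(t)\big)e_0,\qquad G''(w)=\theta\omega(t)\Gamma .$$

*Proof.* If $\omega(t)=0$, take $G=0$. Otherwise extend $h$ evenly and set
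$$G_0(x)=h(x_*)e_0+\sum_{\iota\in\mathcal I}\big[h(x_*+x_\iota)-h(x_*)\big]e_\iota .$$
Then $G_0(0)=0$, $G_0'(0)=0$, and $\theta G_0$ has the first two required properties at $w$. The derivative $G_0''$ is locally Lipschitz because $\omega$ is convex and nondecreasing.

The values of $G_0''(x)$ on $(e_*,e_\iota)$ and $(e_\iota,e_\iota)$ equal $\omega(|x_*+x_\iota|)e_\iota$. Its values on $(e_\iota,e_{\iota'})$ vanish for $\iota\ne\iota'$. Convexity and monotonicity give
$$\|G_0''(x)(e_*,e_*)\|\le\omega(|x_*|)+\sum_\iota\big[\omega(|x_*|+|x_\iota|)-\omega(|x_*|)\big]\le\omega(\|x\|).$$
Hence $\|G_0''(x)\|\le\omega(\|x\|)$.

We correct the second derivative at $w$ with a standard logarithmic cutoff. Take a smooth $\psi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,-2]$ and to $0$ on $[-1,\infty)$. With $|\cdot|$ the Euclidean norm, let $\chi(z)=\psi(\delta\log|z|)$ and $\chi(0)=1$. This function is smooth, equals $1$ near $0$, and vanishes for $|z|\ge\exp(-1/\delta)$. It satisfies $|z||\nabla\chi|+|z|^2|\nabla^2\chi|=O(\delta)$ uniformly as $\delta\to0$.

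Put $\Delta=\omega(t)\Gamma-G_0''(w)$ and
$$G(x)=\theta\Big[G_0(x)+\tfrac12\chi(x-w)\,\Delta(x-w,x-w)\Big].$$
All three identities hold at $w$. Uniformly on the support of the correction,
$$G''(x)=\theta\big[(1-\chi)G_0''(w)+\chi\,\omega(t)\Gamma\big]+o(1)\qquad(\delta\to0).$$
There $\|G''(x)\|\le\theta\omega(t)+o(1)$, while $\omega(\|x\|)=\omega(t)+o(1)$. So (7) holds for small $\delta$. ∎

We now state the convergence theorem.

**Theorem 3.3.** *Let $F$ satisfy (C), and let $\sigma$ be as in Lemma 2.1. For every $w_0\in B(\tau,r)$, the sequence (2) is defined, stays in $B(\tau,r)$ and converges to $\tau$. Moreover,*
$$\|w_{n+1}-\tau\|\le\Phi(\|w_n-\tau\|)\le\frac{\|w_n-\tau\|^{2+\sigma}}{r^{1+\sigma}}.\tag{12}$$
*If $\omega$ is convex and $\omega(0)=0$, one may take $\sigma=1$, so the convergence is at least Q-cubic. No zero $w\ne\tau$ of $F$ in $B(\tau,\wp)$ satisfies $f_*(\|w-\tau\|)<0$.*

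*Proof.* Lemmas 3.1 and 2.1 give (12) by induction, together with
$$\|w_{n+1}-\tau\|\le\frac{\|w_0-\tau\|}{r}\,\|w_n-\tau\| .$$
This proves invariance and convergence. If $\omega$ is convex and $\omega(0)=0$, then $\omega(t)/t$ is nondecreasing. Finally, if $F(w)=0$ and $\|w\|=t$, then (7) gives $t\le\frac12\beta t^2+h(t)$, that is, $f_*(t)\ge0$. ∎

The uniqueness assertion is the known one from Newton theory [7, 15]. It covers the ball of radius $\wp_0$ used in [12].

Let $\mathcal F$ be the class of maps (7) with $\|Q\|\le\beta$ and locally Lipschitz second derivative, defined on $B(0,\wp)\subset(\mathbb R^d,\|\cdot\|_1)$, with $d$ arbitrary.

**Theorem 3.4.** *Let $\omega$ be convex, and consider any method (2).*

*(i) For $0<t<\rho$,*
$$\sup\{\|\mathcal A(w)\|:F\in\mathcal F,\ \|w\|=t\}=\Phi(t).$$
*The operators that approach the supremum can be chosen independently of the method.*

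*(ii) If $r<s\le\wp$, there are $F\in\mathcal F$ and $w_0\in B(0,s)$ such that $\mathcal A(w_0)$ is undefined or lies outside $B(0,s)$. If $s>\rho$, it can be made undefined.*

*Proof.* (i) Lemma 3.1 gives the upper bound. For the lower bound, fix $N\ge1$ and $0<\theta<1$. Let $\xi$ range over the symbols $(q)$ and $(q,q')$ with $0\le q\le q'\le N$. The basis consists of $e_*$, the vectors $e_q$ and the vectors $e_{i,l,\xi}$, where $0\le q,i,l\le N$. A vector with an index exceeding $N$ is read as zero.

Define symmetric bilinear operators $Q=\beta Q_1$ and $\Gamma$ by the following table, with value zero on all other pairs.

| pair | $Q_1$ | $\Gamma$ |
|---|---|---|
| $(e_*,e_*)$ | $e_1$ | $e_{0,0,(0)}$ |
| $(e_*,e_q)$ | $e_{q+1}$ | $e_{0,0,(q)}$ |
| $(e_q,e_{q'})$, $q\le q'$ | $e_{0,0,(q,q')}$ | $e_{0,0,(q,q')}$ |
| $(e_*,e_{i,l,\xi})$ | $e_{i+1,l,\xi}$ | $e_{i,l+1,\xi}$ |
| $(e_q,e_{i,l,\xi})$ | $e_{i,l+1,\xi}$ | $e_{i,l+1,\xi}$ |

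Then $\|Q\|\le\beta$ and $\|\Gamma\|\le1$. Take $G$ from Lemma 3.2, define $F$ by (7), and let $w=te_*$. A tilde will mark scalar quantities computed with $\theta\omega$ in place of $\omega$.

The operator $M$ multiplies every basis vector other than $e_*$ by $1/(1-\theta h'(t))$. Therefore, for $q\le q'\le N$,
$$m_q=\tilde\mu_qe_q,\qquad g_q=\tilde\eta_qe_{0,0,(q)},\qquad P(m_q,m_{q'})=\tilde p\,\tilde\mu_q\tilde\mu_{q'}e_{0,0,(q,q')},$$
while $m_q=g_q=0$ for $q>N$. With $\tilde b_N=\tilde c+\tilde p\sum_{q\le N}\tilde\mu_q$, we also have $Te_{i,l,\xi}=\tilde ae_{i+1,l,\xi}$ and $Se_{i,l,\xi}=\tilde b_Ne_{i,l+1,\xi}$. Hence
$$W_{il}\,e_{0,0,\xi}=\binom{i+l}i\tilde a^i\,\tilde b_N^{\,l}\,e_{i,l,\xi}.$$

Thus the terms of (10) lie in distinct coordinates, except that the terms indexed by $(q,q')$ and $(q',q)$ are equal. So $\|\mathcal A(w)\|$ equals the series (5) with all indices at most $N$, with tildes, and with $\tilde b_N$ in place of $b$. Let $N\to\infty$ and $\theta\uparrow1$. Each nonnegative term tends to the corresponding term of (5), and (i) follows.

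(ii) There are three cases.

If $s\le\rho$, choose $t\in(r,s)$ with $t^2/r>s$, and apply Lemma 2.1 and part (i).

If $s>\wp_0$, the scalar function $F(x)=x-\frac12\beta x^2-h(|x|)$ belongs to $\mathcal F$ and has $F'(\wp_0)=0$.

If $\rho<s\le\wp_0$, take $t\in(\rho,s)$. Since $a/t$ and $b/t$ are nondecreasing, some $\lambda=\lambda_j$ satisfies $|\nu|a+|\lambda|b>1$ at $t$. The same inequality holds for $\tilde a,\tilde b$ when $\theta$ is close to $1$. On the basis $e_*,e_0,e_1$, with $\varepsilon,\varepsilon'\in[-1,1]$, let the only nonzero values be
$$Q(e_*,e_*)=Q(e_*,e_0)=\beta e_0,\qquad Q(e_*,e_1)=\varepsilon\beta e_1,\qquad Q(e_0,e_1)=\varepsilon'\beta e_1,$$
$$\Gamma(e_*,e_1)=\Gamma(e_0,e_1)=\varepsilon'e_1 .$$
Lemma 3.2 gives $F\in\mathcal F$ with $m=\tilde\mu e_0$ and
$$Z_\lambda e_1=(1-\varepsilon\nu\tilde a+\varepsilon'\lambda\tilde b)e_1 .$$
This vanishes for suitable $\varepsilon,\varepsilon'$. By (9), the step at $te_*$ is then undefined. ∎

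When only a pointwise bound on $F''$ is given, convergence itself can fail immediately beyond $r$. No convexity is needed for this.

**Theorem 3.5.** *Suppose $\beta=0$, all $\alpha_j>0$, all $\lambda_j\ge0$, and $r<\wp$. Then $r<\rho$, and for every $t\in(r,\rho)$ some real function satisfying (C) with $\tau=0$ has $\mathcal A(\pm t)=\mp t$.*

*Proof.* Here $a=0$, $b=p(t+\mu_0)$, and (5) reduces to
$$\Phi(t)=\mu_0+\tfrac p2(t+\mu_0)^2\big\langle(1-\lambda b)^{-1}\big\rangle.\tag{13}$$
If $\rho<\wp$, then as $t\uparrow\rho$ either $\mu_0\to\infty$ or some $\lambda_jb\to1$, so $\Phi\to\infty$. Hence $r<\rho$ in all cases.

Fix $t\in(r,\rho)$. Choose a continuous odd function $\phi$ with $|\phi(x)|\le\omega(|x|)$ and $\phi(t)=-\omega(t)$, equal to $\omega$ on $(0,t)$ outside short intervals at the two endpoints. For $0\le\theta\le1$ let
$$F_\theta(x)=x-\theta\int_0^x(x-\zeta)\phi(\zeta)\,d\zeta .$$
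Each $F_\theta$ satisfies (C). So $\mathcal A(t)$ is defined, depends continuously on $\theta$, and is $0$ at $\theta=0$.

At $\theta=1$ we have $m\to\mu_0$, $P\to-p$ and $S\to-b$ as the short intervals shrink. By (11) and (13), $\mathcal A(t)\to-\Phi(t)<-t$. Thus, for sufficiently short intervals, some $\theta$ gives $\mathcal A(t)=-t$. Since $F_\theta$ is odd, $\mathcal A(-t)=t$. ∎

We next compare $r_\alpha$ with the radius of [12]. Put
$$J_2=\frac{(2+f_*')\,t f_*''}{(f_*')^2},\qquad J_4=\frac1{2(1-J_2)|f_*'|}\Big[\frac1t+\frac{(f_*'')^2}{|f_*'|}+\frac12J_2\big(1+(1+\alpha)J_2\big)\frac{f_*''}t\Big].$$
The radius $\wp_*$ is the least $t\in(0,\wp_0)$ with $J_2(t)<1$ and $t^2J_4(t)=1$.

**Corollary 3.6.** *Let $0\le\alpha\le1$, $\beta=f_*''(0)>0$ and $\omega=f_*''-\beta$, with $f_*''$ convex and nondecreasing. Whenever $\wp_*$ exists, $r_\alpha>\wp_*$.*

*Proof.* Let $\hat\Phi$ and $\hat r$ correspond to the pair $(0,f_*'')$ in place of $(\beta,\omega)$. Condition (C) for $(\beta,\omega)$ implies (C) for this pair. Theorems 3.3 and 3.4(ii) therefore give $\hat r\le r_\alpha$. We show that $\hat r>\wp_*$.

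At $t=\wp_*$ put
$$y=\frac{tf_*''}{|f_*'|},\qquad v=\frac{1+f_*'}{|f_*'|},\qquad z=\frac1{t|f_*'|}\int_0^t\zeta f_*''(\zeta)\,d\zeta .$$
Then $0<v\le y$ and $J:=J_2=y(1+2v)<1$. Dropping the positive term $1/t$ from $J_4$ shows that
$$E_\alpha:=2J+y^2+\tfrac12Jy\big(1+(1+\alpha)J\big)<2.\tag{14}$$
Among functions on $[0,t]$ with values in $[0,f_*''(t)]$ and a given integral, the first moment is largest when the mass lies as far right as possible. Hence $z\le v-v^2/(2y)$.

For the pair $(0,f_*'')$ we have $\mu_0=zt$ and $b=y(1+z)\le J<1$. By (13),
$$\frac{\hat\Phi(t)}t=z+\frac12b(1+z)\Big(1+\frac{\alpha b}{1-b}\Big).$$
By continuity it suffices to show that this is less than $1$. Suppose it is not. Multiplying by $2(1-b)$ gives
$$b(3-z)+2z-2\ge(1-\alpha)b^2(1+z),$$
and therefore
$$U:=3y+(1+y)(2v-v^2/y)\ge2+(1-\alpha)y^2 .$$
Since $U\le4y+y^2$, it follows that $y>0.449$.

Direct expansion gives
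$$E_1-2-\tfrac32(U-2)=\big(y^3+\tfrac32y^2-\tfrac52y+1\big)+\big(4y^3+y^2+y-3\big)v+\big(4y^3+\tfrac3{2y}+\tfrac32\big)v^2 .$$
With $x=y-\frac12$, the first bracket is $\frac14-\frac x4+3x^2+x^3\ge\frac14-\frac x4+\frac52x^2>0.24$. The second exceeds $-2$ because $y>0.449$. The third exceeds $4.5$ by the arithmetic–geometric mean inequality. Since $0.24-2v+4.5v^2>0$, we obtain $E_1>2+\frac32(1-\alpha)y^2$.

Finally $J^2\le J\le3y$, so $E_\alpha=E_1-\frac12(1-\alpha)yJ^2>2$. This contradicts (14). ∎

**Corollary 3.7.** *For every real $\alpha$,*
$$r_\alpha\le\max\{r_0,r_{1/2},r_1\}.$$
*Suppose also that $\omega$ is convex, $0<t<\wp_0$ and $b(t)<1$. Then every rule that chooses $\alpha$ as a function of $F$ and $w$ has worst-case error at least $\min\{\Phi_0(t),\Phi_{1/2}(t),\Phi_1(t)\}$ over $F\in\mathcal F$ and $\|w\|=t$.*

*Proof.* Where $b<1$, (6) is a nonnegative combination of $1$, $|\alpha|$, $|1-2\alpha|$ and $|1-\alpha|$. Its minimum over $\alpha$ is attained at $0$, $\frac12$ or $1$, which proves the first claim.

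The operators in the proof of Theorem 3.4(i) do not depend on $\alpha$. For each of them the error is again such a combination, so it is minimized at one of the same three values. Now let $N\to\infty$ and $\theta\uparrow1$. ∎

### 3.1. Special cases

**Smale-type.** Suppose $F$ is analytic on $B(\tau,1/\gamma)$ and $\|F'(\tau)^{-1}F^{(k)}(\tau)\|\le k!\,\gamma^{k-1}$ for $k\ge2$. Then (C) holds with
$$\beta=2\gamma,\qquad\omega(t)=2\gamma\big[(1-\gamma t)^{-3}-1\big].$$
Formula (6) gives $r_0>0.175/\gamma$ and $r_{1/2},r_1>0.178/\gamma$. In comparison, $\wp_*<0.125/\gamma$, because $J_2(0.125/\gamma)>1$.

**Kantorovich-type.** Suppose that
$$\|F'(\tau)^{-1}F''(\tau)\|\le\beta,\qquad\|F'(\tau)^{-1}[F''(w)-F''(\tau)]\|\le\kappa\|w-\tau\| .$$
Then $\omega(t)=\kappa t$, and with $D=1-\kappa t^2/2$,
$$a=\frac{\beta t}D,\qquad c=\frac{\kappa t^2}D,\qquad p=\frac{\beta+\kappa t}D,\qquad\mu_0=\frac{\kappa t^3}{3D}.$$
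By (6) and Theorem 3.4, the worst-case error of (1) over this class is
$$\Phi_\alpha(t)=\Big(\frac56\kappa+\frac{|1-\alpha|}2\beta^2\Big)t^3+O(t^4).$$

## 4. Remark and numerical examples

**Remark 4.1.** Theorem 3.4 shows that $r$ is the largest radius for which the conclusion "the iterates are defined, stay in the ball and converge" holds for the whole class. If iterates may leave the ball, it places the largest convergence radius in $[r,\rho]$. We identify that radius with $r$ only in the setting of Theorem 3.5.

Each $F\in\mathcal F$ satisfies (3) for some $f$: take $f'''(s)$ increasing and larger than the Lipschitz constant of $F''$ on $\bar B(0,s)$. So (3) cannot improve a radius that depends only on $f_*$ and $\alpha$, as $\wp_*$ does. Quantitative use of a given $f$ may yield larger radii for a smaller class, as in [9].

**Example 4.2.** Let $F(w)=e^w-1$ on $(-1,1)$, with the constants $\beta=1$ and $\kappa=e-1$ used in [12]. The radii, rounded down, are as follows.

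| $\alpha$ | $\wp_*$ of [12] | $r_\alpha$ |
|---|---|---|
| $0$ | 0.215 | 0.368 |
| $1/2$ | 0.213 | 0.383 |
| $1$ | 0.211 | 0.385 |

The constant in the cubic estimate drops from more than $21.5$ to less than $7.4$. For $\alpha\ne0$ we have $\rho<0.423$. Hence no theorem based on these two constants can give a convergence radius as large as $0.423$, even without invariance of the ball.

**Example 4.3.** Let $F(0)=0$, $F'(0)=1$ and $F''(w)=1+\kappa w\sin(1/w)$ on $(-1,1)$, with $\kappa>0$ and $F''(0)=1$. Since $F''$ has unbounded variation near $0$, condition (3) fails for every $f$. Condition (C) holds with $\beta=1$ and $\omega(t)=\kappa t$, so Theorem 3.3 gives cubic convergence. Formula (6) yields the following values.

| $\kappa$ | $t$ | $\Phi_0(t)$ | $\Phi_{1/2}(t)$ | $\Phi_1(t)$ | largest radius |
|---|---|---|---|---|---|
| $e-1$ | 0.385 | 0.477 | 0.397 | 0.380 | $r_1$ |
| $3$ | 0.316 | 0.322 | 0.308 | 0.324 | $r_{1/2}$ |
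| $6$ | 0.245 | 0.229 | 0.283 | 0.350 | $r_0$ |

In each row exactly one of the three values is less than $t$. Thus all three candidates in Corollary 3.7 occur. For $\kappa=3$, the midpoint of the continuation has a larger guaranteed invariant ball than either method that it joins.

## 5. Conclusions

A centered majorant condition suffices for the local convergence of every finite affine combination of Chebyshev–Halley methods. When $f_*''$ is convex, the error function (5) and the invariant radius $r$ are best possible under that condition. For the continuation method of [12], the error function has the closed form (6), the radius strictly exceeds the earlier one, and the best parameter is found by comparing three values.
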